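# Exact worst-case overshoot of distributed adaptive task allocation for networked mobile manipulators

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines how large the transient error of the distributed task allocation law of Ren and Hirche can become. We treat each orientation coordinate, and each position coordinate when the orientation estimates are exact, on a fixed directed graph whose informed robots receive no messages. The worst case is taken over all bounded basis functions and bounded initial parameter errors. It is given exactly by a semidefinite program, provided that the basis functions outnumber the followers sharing any one ratio of consensus gain to adaptation gain. With the graph-dependent consensus gains of the original law, a common adaptation gain and at least two basis functions, the largest amplification of the parameter error over all graphs with $n$ followers is $(1-o(1))\sqrt{n!}$. The allocation error can become at least as large. If all gain ratios are equal, the amplification is at most $2n-1$ on every graph, and this bound is optimal. On a directed chain, identical gains reduce it from about $\sqrt{n/2}$ to order $n^{1/4}$. The gap is caused by a geometric phase that depends on the gain ratio.

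## I. Introduction

Mobile manipulators that carry one rigid object need mutually consistent reference trajectories. If two references disagree, the local controllers are being asked to deform the object. Eventual agreement is therefore not enough, and the largest disagreement along the way must also be known.

Ren and Hirche [1] generate the references with an adaptive estimator. The desired trajectory is a linear combination of basis functions known to all robots. Only some robots know the coefficients, and the others adapt their own copies from the poses estimated by their neighbors. The graph may be directed, and no persistent excitation is assumed. Each robot has an adaptation gain and a consensus gain, and the latter is weighted by a number computed from the graph.

The transient discrepancy between the estimates is identified in [1] as a source of degraded performance, but its size is not determined. We ask how far the estimator can amplify its initial error, and what role the graph-dependent weight plays.

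### A. Related Work

Adaptive recovery of a linearly parameterized reference was developed in [2], [3] and, on directed graphs, in [4]. These works and [1] prove boundedness and convergence by Lyapunov arguments. On directed graphs such arguments use diagonal Lyapunov matrices [5], [6], and they do not show whether the resulting bounds can be approached. Limits on the scalability of linear time-invariant networks are studied in [7], [8]. We know of no earlier exact value or sharp growth rate for the peak error of these adaptive estimators.

The closest analogue of our first theorem is the exactness of diagonal scalings in robust stability analysis [9]. There, each uncertain block is an arbitrary time-varying operator chosen independently of the others. Here the subsystems are fixed, and the only free signal is one basis shared by all of them.

Several tools are borrowed. Geometric phases in dissipative systems appear in [10], and steering different systems with one input is the subject of ensemble control [11]. Our factorial example is a graph of the type known to be extremal for random walks [12]. Our linear bound combines the interpolation approach to functions of power-bounded matrices [13], [14] with the Hankel argument of Boyd and Doyle [15]. The lower bound $n^{1/4}$ uses the Rudin–Shapiro recursion [16].

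### B. Contribution

For the error system of Section II, this paper establishes the following.

1) The worst-case peak equals the bound given by the best block-diagonal quadratic Lyapunov function, when there are enough basis functions. Two suffice if the gain ratios are distinct.

2) With the consensus gains of [1], a common adaptation gain and at least two basis functions, the worst amplification over all graphs is asymptotic to $\sqrt{n!}$. It can be exponential when each robot has at most two neighbors.

3) Equal gain ratios give the optimal bound $2n-1$ for every graph and every basis. This choice needs no knowledge of the graph.

4) On a directed chain with at least two basis functions, the growth rate is determined both for the gains in 2) and for identical gains.

## II. Problem Formulation

### A. Preliminaries and communication topology

The Euclidean norm is $\|\cdot\|$, the coordinate vectors are $e_j$, and $\mathbf 1$ is the vector of ones. The order $\succeq$ is the semidefinite order. A robot is *informed* if it knows the desired trajectory. The other robots are the *followers* $1,\dots,n$. Robot $j$ listens to the robots in the set $\mathcal N_j$.

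*Assumption 1:* The graph is fixed and unweighted. Informed robots listen to no one, and every follower receives information from an informed robot along some directed path.

The topology simulated in [1] has this form. Let $H$ be the follower block of the Laplacian, so that
$$(Hx)_j=\sum_{k\in\mathcal N_j}(x_j-x_k),$$
where $x_k=0$ for informed $k$. Put $\tau=H^{-1}\mathbf 1$. The graph weights of [1, Lemma 1] are then $w_j=1+\tau_j$.

The following fact is standard [5], [6].

*Lemma 1:* For every positive diagonal $D$, the matrix $DH$ is a nonsingular M-matrix. In particular, its inverse is entrywise nonnegative, $-DH$ is Hurwitz, and $PDH+(DH)^TP\succ0$ for some positive diagonal $P$.

### B. Error dynamics of the task allocation

One coordinate of the desired trajectory is $\phi(t)^T\theta$, where $\phi(t)\in\mathbb R^l$ collects the basis functions. For follower $j$, let $\delta_j$ be the allocation error, $\tilde\theta_j$ the parameter error, and $\varepsilon_j$ the intermediate error of [1]. The error equations of [1, Secs. III-A and IV] read
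$$\delta_j=\varepsilon_j+\phi^T\tilde\theta_j,\qquad \dot\varepsilon_j=-\kappa_j(H\delta)_j,\qquad \dot{\tilde\theta}_j=-g_j\,\phi\,(H\delta)_j. \tag{1}$$
Here $g_j>0$ is the adaptation gain and $\kappa_j>0$ is the consensus gain. The choice in [1] is $\kappa_j=\kappa/w_j$ with a constant $\kappa>0$.

System (1) describes each orientation coordinate. The position coordinates contain additional terms caused by orientation errors. If the orientation errors are initially zero, they stay zero, and (1) describes each position coordinate as well.

*Assumption 2:* Informed robots start with zero error, and hence keep it. Each follower starts on the trajectory predicted by its own parameters, so $\varepsilon(0)=0$. Moreover, $\|\tilde\theta_j(0)\|\le1$ for all $j$, and $\phi$ is Lipschitz with $\|\phi(t)\|\le1$.

Define
$$\rho_j=\frac{\kappa_j}{g_j},\quad A=\operatorname{diag}(g_j)H,\quad z_j=\begin{bmatrix}\varepsilon_j/\sqrt{\rho_j}\\ \tilde\theta_j\end{bmatrix},\quad \psi_j=\begin{bmatrix}\sqrt{\rho_j}\\ \phi\end{bmatrix}.$$
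Then (1) becomes
$$\delta_j=\psi_j^Tz_j,\qquad \dot z_j=-\psi_j(A\delta)_j. \tag{2}$$

*Property 1:* For a fixed graph and any fixed positive gains, the transition matrices of (1) are bounded uniformly in time and in $\phi$, and $\delta(t)\to0$.

Indeed, with $P=\operatorname{diag}(p_j)$ from Lemma 1, the derivative of $\sum_jp_j\|z_j\|^2$ is $-\delta^T(PA+A^TP)\delta$. This gives the uniform bound and $\delta\in\mathcal L_2$. Since $\dot\delta$ is bounded, Barbalat's lemma applies.

The objective is to determine
$$\mu_i=\sup\|\tilde\theta_i(t)\|,\qquad \pi_i=\sup|\delta_i(t)|,$$
where the suprema run over all $t\ge0$ and all data satisfying Assumption 2. The number $\pi_i$ is the largest violation of the rigid formation between the reference of follower $i$ and that of an informed robot. For comparison, a follower that ignored all messages and kept its initial guess would always have $|\delta_i|\le1$.

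## III. Error Transformations Generated by the Basis

This section identifies two operations that a basis can perform on the parameter errors. Let $\Theta\in\mathbb R^{n\times l}$ have rows $\tilde\theta_j^T$, and fix any rate limit $\nu>0$. Consider bases on finite intervals that start and end at $0$ and satisfy $\|\phi\|\le1$ and $\|\dot\phi\|\le\nu$.

A linear map $S$ is *realizable* if there is a sequence of such bases along which, for every $\Theta$, the final state reached from $(\varepsilon,\Theta)=(0,\Theta)$ converges to $(0,S(\Theta))$. By Property 1, products and limits of realizable maps are realizable. The three lemmas below are proved in Appendix A.

### A. Short pulses

Short pulses run ordinary consensus on one component of the parameters.

*Lemma 2:* For every unit vector $u\in\mathbb R^l$ and every $t\ge0$, the following map is realizable:
$$\Theta\mapsto\Theta+(e^{-tA}-I)\Theta uu^T. \tag{3}$$

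### B. Slow loops

When the basis varies slowly, $\delta$ stays close to zero. Each $z_j$ is then nearly tangent to the unit sphere of $\mathbb R^{l+1}$ at $\hat\psi_j=\psi_j/\|\psi_j\|$.

*Lemma 3:* Let $c$ be a continuous, piecewise $C^1$ curve in the closed unit ball, parameterized by $[0,1]$. Let $\phi(t)=c(t/T)$ and $\delta(0)=0$. As $T\to\infty$, the vector $z_j(T)$ converges to the parallel transport of $z_j(0)$ along the spherical curve traced by $\hat\psi_j$.

The limit does not involve the graph, but it does involve $\rho_j$. Call a maximal set of followers with the same ratio $\rho_j$ a *class*. Write $\Theta_C$ for the rows of $\Theta$ in class $C$.

*Lemma 4:* Let $l\ge2$, and choose any $Q_C\in SO(l)$ for each class $C$. The map that replaces every $\Theta_C$ by $\Theta_CQ_C$ is realizable.

*Remark 1:* A slow sine–cosine pair moves $\hat\psi_j$ around a circle of latitude, and the parameter error precesses like a Foucault pendulum. The latitude is set by $\rho_j$. Robots with different ratios therefore drift apart in parameter space while their references continue to agree.

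## IV. Overshoot Analysis

Let $\operatorname{bd}(X)$ be the matrix obtained from $X$ by setting to zero all entries that join different classes. Along a solution of (2), put
$$X(t)=\operatorname{bd}\big([z_j^Tz_k]\big),\qquad Y(t)=\int_0^t\delta\delta^T\,ds.$$
If $j$ and $k$ are in the same class, then $\psi_j=\psi_k$. The derivative of $z_j^Tz_k$ is then $-(A\delta)_j\delta_k-\delta_j(A\delta)_k$. With $X^0=X(0)$, it follows that
$$\begin{gathered}X=X^0-\operatorname{bd}(AY+YA^T),\qquad X,\,X^0,\,Y\succeq0,\\ X^0=\operatorname{bd}(X^0),\qquad X^0_{jj}\le1\ \text{ for all }j.\end{gathered} \tag{4}$$
Let $v_i$ be the supremum of $X_{ii}$ over all triples $(X^0,Y,X)$ satisfying (4). The first theorem shows that this balance is the only restriction on the peak.

*Theorem 1:* Under Assumptions 1 and 2, $\|z_i(t)\|^2\le v_i$ for all $t$. If $l$ exceeds the size of every class, then
$$\mu_i=\sqrt{v_i},\qquad \mu_i\le\pi_i\le\sqrt{1+\rho_i}\,\mu_i,$$
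and the last inequality is an equality when $\kappa_i\le g_i$. For such $l$, the value of $\mu_i$ is unchanged by any rate limit $\|\dot\phi\|\le\nu$ with $\nu>0$.

*Proof:* See Appendix B.

*Remark 2:* Program (4) is strictly feasible, with $X^0=I/2$ and $Y$ a small positive multiple of $I$. Semidefinite duality therefore gives
$$v_i=\min\{\operatorname{tr}D:\ D\text{ diagonal},\ D\succeq P\succeq e_ie_i^T,\ P=\operatorname{bd}(P),\ PA+A^TP\succeq0\}. \tag{5}$$
Thus the best Lyapunov function of the form $\sum_{j,k}P_{jk}z_j^Tz_k$ gives the exact peak. No other method can give a smaller bound that is valid for all bases.

When the ratios are distinct, the program reduces to $n$ scalar variables.

*Corollary 1:* For all positive gains,
$$v_i\le1+\sup\{-x_i(Ax)_i:\ x\ge0,\ x_j(Ax)_j\le1\text{ for }j\ne i\}. \tag{6}$$
If the ratios are distinct and $l\ge2$, the right side equals $\mu_i^2$.

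*Proof:* Given (4), put $x_j=\sqrt{2Y_{jj}}$. The off-diagonal entries of $A$ are nonpositive and $2Y_{jk}\le x_jx_k$. Hence $0\le X_{jj}\le1-x_j(Ax)_j$, which gives (6). Conversely, suppose the ratios are distinct, and let $x$ be feasible in (6) with $x_i(Ax)_i\le0$. Then $X^0=I$ and $Y=xx^T/2$ satisfy (4), with $X_{ii}=1-x_i(Ax)_i$. Theorem 1 completes the proof. ∎

We now evaluate (6) for the gains of [1].

*Theorem 2:* Let Assumptions 1 and 2 hold, with $n,l\ge2$, $g_j=g$ and $\kappa_j=\kappa/w_j$. For all $g,\kappa>0$, every graph satisfies $\mu_i\le\sqrt{n!}$ for all $i$. With one informed robot, numbered $0$, the following also hold.

1) If follower $j$ listens to $j-1$ and to all $k>j$, then
$$\mu_1\ge\big(1-\sqrt{2/n}\big)\sqrt{n!}.$$

2) If follower $j$ listens to $j-1$ and, for $j<n$, also to $n$, then
$$\mu_1\ge(\sqrt2-1)\sqrt{2^{n-1}-1}.$$

3) On the directed chain, where $j$ listens only to $j-1$,
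$$\mu_n^2=n/2+O(\log n).$$

*Proof:* See Appendix C.

No choice of the two constants $\kappa$ and $g$ removes this growth. Placing all followers in one class does.

*Theorem 3:* Let Assumptions 1 and 2 hold, and let $\kappa_j=\rho g_j$ for a common $\rho>0$.

1) For every graph, every $l$ and all $g_j>0$, one has $\mu_i\le2n-1$ for all $i$.

2) On the directed chain with $l\ge2$ and $g_j=\lambda^j$, one has $\mu_n\to2n-1$ as $\lambda\to\infty$.

3) On the directed chain with $l\ge2$ and $g_j=g$,
$$\tfrac16\,n^{1/4}\le\mu_n\le15\,n^{1/4}.$$

*Proof:* See Appendix D.

*Remark 3:* The upper bounds in Theorems 2 and 3 are proved for $\|z_i\|$, so they hold for $\pi_i$ after multiplication by $\sqrt{1+\rho_i}$. The lower bounds come from realizable maps, so they hold for $\pi_i$ as they stand (Appendix B, Step 3).

*Remark 4:* A rate limit does not remove the factorial growth of the allocation error. Suppose that $\phi=0$, $\varepsilon=0$ and $\tilde\theta_i=Ru$ with $\|u\|=1$. Put $L=2(\kappa_i+g_i)H_{ii}$, and apply $\phi=\nu tu$ up to the time $t_*=\min(1/\nu,1/L)$. Let $\Delta$ be the largest value of any $|\delta_j|$ on this interval. Integrating (1) gives $\Delta\ge\delta_i(t_*)\ge\nu t_*R-Lt_*\Delta$, and hence
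$$\Delta\ge\tfrac12\min(1,\nu/L)\,R.$$

*Remark 5:* Persistent excitation does not reduce these suprema unless its constants are prescribed, because a basis can be continued arbitrarily after the peak. Smooth bases also give the same suprema, by uniform approximation on finite intervals.

## V. Numerical Illustration

The values in this section are evaluated from the formulas of the paper.

### A. The topology of [1] and its extension

Robots 1, 2 and 3 in the simulation of [1] form the graph of Theorem 2, part 1, with $n=2$. The fourth robot is decoupled from the other followers. The lower bound (8) below and the choice $D=P=\operatorname{diag}(1,\,3-2\sqrt2)$ in (5) coincide. They give
$$\mu_1=\sqrt{4-2\sqrt2}\approx1.08.$$
The overshoot is thus barely visible at that size. Table I continues the same family of graphs.

**TABLE I. Bounds on $\mu_1$ for the graph of Theorem 2, part 1**

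| Followers $n$ | Gains of [1], lower bound | Gains of [1], upper bound | Equal ratios, upper bound |
|---|---|---|---|
| 5 | 6.6 | 11 | 9 |
| 7 | 47 | 71 | 13 |
| 9 | 424 | 603 | 17 |
| 11 | 4620 | 6318 | 21 |

The follower that suffers this error is the one that listens directly to the informed robot.

### B. Unequal adaptation gains

Consider a chain of two followers with $l\ge2$. If $\rho_1\ne\rho_2$, Corollary 1 gives
$$\mu_2^2=1+\frac{g_2}{4g_1},$$
which can be arbitrarily large. If $\rho_1=\rho_2$, then $\mu_2\le3$. The worst case over unlimited time is therefore discontinuous in the gains, and the ratios have to be matched exactly.

## VI. Conclusion

For the error system (1) and sufficiently many basis functions, the worst-case overshoot is the value of a semidefinite program. The consensus gains enter this program only through the equalities among the gain ratios. The graph-dependent weight of [1] can make all ratios distinct, which permits an amplification asymptotic to $\sqrt{n!}$. Taking the consensus gains proportional to the adaptation gains preserves convergence and limits the amplification to $2n-1$.

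The lower bounds use specially constructed bases acting over long intervals, and a particular fixed basis may behave much better. The coupling of orientation errors into position errors, and the resulting contact forces, have not been analyzed.

## Appendix

In Appendices A and B, constants in $O(\cdot)$ may depend on the fixed graph, gains and data.

### A. Proofs of Lemmas 2–4

*Proof of Lemma 2:* Let $\phi=\eta(t)u$, where $\eta$ is a triangular pulse of small duration $h$ with slopes $\pm\nu$. Put $m=\int\eta^2\,dt=\nu^2h^3/12$. Only the component $x=\Theta u$ of $\Theta$ changes, and
$$\dot\varepsilon=-\operatorname{diag}(\kappa_j)H(\varepsilon+\eta x),\qquad \dot x=-\eta A(\varepsilon+\eta x).$$
Since $\eta=O(h)$ and $\varepsilon(0)=0$, we have $\varepsilon=O(h^2)$ and $x-x(0)=O(h^3)$ during the pulse. Integration gives
$$x(h)=\big(I-mA+O(h^4)\big)x(0).$$
Holding $\phi=0$ afterwards freezes $\Theta$ and drives $\varepsilon$ to zero, so this map is realizable. Because $h^4=o(m)$, its $\lfloor t/m\rfloor$-th power tends to (3) as $h\to0$. ∎

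*Proof of Lemma 3:* Put $r_j=\|\psi_j\|^2\in[\rho_j,1+\rho_j]$. Then
$$\dot\delta_j=-r_j(A\delta)_j+\dot\phi^T\tilde\theta_j.$$
The state is bounded independently of $T$, while $\dot\phi$ and $\dot r_j$ are $O(1/T)$. With $P$ as in Property 1, the function $W=\sum_jp_j\delta_j^2/r_j$ therefore satisfies
$$\dot W\le-c_1W+c_2\sqrt W/T$$
for constants $c_1,c_2>0$. Since $W(0)=0$, we get $\delta=O(1/T)$ uniformly on $[0,T]$.

Let $\Pi_j=I-\hat\psi_j\hat\psi_j^T$ and $y_j=\Pi_jz_j$. Then $y_j-z_j=O(1/T)$, and $\Pi_j\dot z_j=0$ by (2). Denoting differentiation with respect to $t/T$ by a prime,
$$y_j'=\Pi_j'z_j=\Pi_j'y_j+O(1/T).$$
A parallel tangent field $y$ on the sphere satisfies $y'=-\hat\psi_j(\hat\psi_j')^Ty=\Pi_j'y$. Gronwall's inequality on $[0,1]$ proves the lemma. ∎

*Proof of Lemma 4:* Fix a coordinate plane of $\mathbb R^l$ and a radius $R\in(0,1]$. Let $c$ move in this plane radially from $0$ to radius $R$, once around the circle, and back along the same segment.

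For $j$ in class $C$, the point $\hat\psi_j$ moves on a great two-sphere. It starts at the pole, where the tangent space is $\{\varepsilon_j=0\}$. It then goes around a spherical cap of area $2\pi(1-\chi_C(R))$, where
$$\chi_C(R)=(1+R^2/\rho_C)^{-1/2}.$$
By the Gauss–Bonnet theorem, parallel transport rotates the chosen coordinate plane through an angle equal to this area. It fixes the orthogonal directions. By Lemma 3, this simultaneous rotation of all classes is realizable.

The functions $1$ and $\chi_C$ are linearly independent. Indeed, if $m_0+\sum_Cm_C\chi_C\equiv0$, the coefficients of $R^{2k}$ give $\sum_Cm_C\rho_C^{-k}=0$ for all $k\ge1$. The $\rho_C$ are distinct, so all $m_C$ vanish, and then so does $m_0$.

Each nontrivial integer combination of these analytic functions thus has finitely many zeros in $[0,1]$. Choose $R$ outside the resulting countable set. By Kronecker's theorem, the positive powers of the corresponding rotation approximate every assignment of angles to the classes. Rotations in coordinate planes generate $SO(l)$, and the lemma follows. ∎

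### B. Proof of Theorem 1

The bound $\|z_i\|^2\le v_i$ follows from the derivation of (4), and $|\delta_i|\le\sqrt{1+\rho_i}\,\|z_i\|$ by (2). It remains to prove the lower bounds.

Let $(X^0,Y,X^1)$ satisfy (4). After an arbitrarily small convex perturbation toward the feasible triple $(I,0,I)$, we may assume that $X^0,X^1\succeq2cI$ for some $c>0$. Write $Y=\sum_{r=1}^ny_ry_r^T$, and choose $a>0$ with $a^2\|y_r\|^2\le c$ for all $r$.

*Step 1: one small move.* Suppose that $X=\operatorname{bd}(\Theta\Theta^T)\succeq cI$, and let $y$ be one of the $y_r$. For each class $C$, the block $X_C-a^2y_Cy_C^T$ is positive semidefinite. Since $|C|\le l-1$, it equals $B_CB_C^T$ for some $B_C\in\mathbb R^{|C|\times(l-1)}$.

The matrices $\Theta_C$ and $[\,ay_C,\ B_C\,]$ have the same Gram matrix of rows. Hence
$$[\,ay_C,\ B_C\,]=\Theta_CQ_C$$
with $Q_C$ orthogonal. As $\Theta_C$ has a nonzero kernel, a reflection along a kernel vector lets us take $\det Q_C=1$.

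By Lemma 4 we can therefore make the first column of $\Theta$ equal to $ay$ without changing $X$. Now apply (3) with $u=e_1$ and $t=1/(a^2J)$, where $J$ is a large integer. The matrix $X$ changes by
$$a^2\operatorname{bd}\big(e^{-tA}yy^Te^{-tA^T}-yy^T\big)=-\frac1J\operatorname{bd}(Ayy^T+yy^TA^T)+O(J^{-2}). \tag{7}$$
This increment does not depend on the current $\Theta$.

*Step 2: iteration.* Choose $\Theta(0)$ with $\operatorname{bd}(\Theta(0)\Theta(0)^T)=X^0$. Its rows have norm at most one. Apply Step 1 to $y_1,\dots,y_n$ in turn, and repeat this round $J$ times.

By (7), all intermediate matrices lie within $O(1/J)$ of the segment from $X^0$ to $X^1$. For large $J$ they dominate $cI$, so every move is permitted. The final matrix is $X^1+O(1/J)$. Realizable maps thus bring $\|\tilde\theta_i\|^2$ arbitrarily close to $X^1_{ii}$. This proves $\mu_i^2=v_i$, under any rate limit.

*Step 3: the allocation error.* Suppose a realizable map produces $\tilde\theta_i=Ru$ with $\|u\|=1$. Move $\phi$ from $0$ to $u$ in a time tending to zero. The change of the state tends to zero, so $\delta_i\to R$ and $\pi_i\ge R$.

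If $\rho_i\le1$, first move $\phi$ slowly along the segment from $0$ to $-\rho_iu$. The point $\hat\psi_i$ follows a great circle to which $z_i$ is tangent. By Lemma 3, $z_i$ is carried to
$$\frac{R}{\sqrt{1+\rho_i}}\begin{bmatrix}\sqrt{\rho_i}\\ u\end{bmatrix}.$$
A rapid move to $\phi=u$ now gives $\delta_i\to R\sqrt{1+\rho_i}$. ∎

### C. Proof of Theorem 2

Since $A=gH$, rescaling $x$ lets us replace $A$ by $H$ in (6).

*Step 1: reduction of the upper bound.* Let $x$ be feasible in (6), and put $y_j=(x_j^2-x_i^2)/2$ for each follower $j$. The inequalities $x_j(x_j-x_k)\ge(x_j^2-x_k^2)/2$ and $H\mathbf 1\ge0$ give
$$(Hy)_j\le x_j(Hx)_j\quad\text{for all }j.$$
Let $H'$ be $H$ without row and column $i$. This is the follower block obtained by treating $i$ as informed. Put $\tau'=(H')^{-1}\mathbf 1$. Since $y_i=0$ and $(H')^{-1}\ge0$, the constraints imply $y_j\le\tau'_j$ for $j\ne i$. Therefore
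$$-x_i(Hx)_i\le-(Hy)_i\le\sum_{k\ne i}\tau'_k.$$

*Step 2: the factorial bound.* Put $m=n-1$. Relabel the remaining followers so that $0=\tau'_0\le\tau'_1\le\dots\le\tau'_m$, and put $d_j=\tau'_j-\tau'_{j-1}$.

By Assumption 1, for each $j$ some $q\ge j$ listens to a robot outside $\{j,\dots,m\}$. The value of $\tau'$ at that robot is at most $\tau'_{j-1}$. Row $q$ of $H'\tau'=\mathbf 1$ gives $1\ge d_j-\sum_{k>q}(\tau'_k-\tau'_q)$. Consequently,
$$d_j\le1+\sum_{k>j}(\tau'_k-\tau'_j)=1+\sum_{k>j}(m-k+1)d_k.$$
The identity $1+\sum_{s=1}^{r-1}s\cdot s!=r!$ and downward induction give $d_j\le(m-j+1)!$. Hence
$$\sum_k\tau'_k=\sum_j(m-j+1)d_j\le n!-1.$$
By (6), $v_i\le n!$.

*Step 3: parts 1 and 2.* Put $d_j=\tau_j-\tau_{j-1}$, with $\tau_0=0$. For the first graph, $H\tau=\mathbf 1$ reads $d_j=1+\sum_{k>j}(\tau_k-\tau_j)$, so $d_j=(n-j+1)!$. For the second it reads $d_j=1+\tau_n-\tau_j$, so $d_j=2^{n-j}$.

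In both cases $\tau$ is strictly increasing. The ratios $\rho_j=\kappa/(g(1+\tau_j))$ are thus distinct, and Corollary 1 is exact. In both cases also $H\mathbf 1=e_1$. Put
$$\alpha=\tau_1-1,\qquad\beta=\tau_n-\tau_1,\qquad x=\frac{\tau+(a-\tau_1)\mathbf 1}{\sqrt{a+\beta}}\quad(a>0).$$
Then $x\ge0$, and
$$x_j(Hx)_j=\frac{a+\tau_j-\tau_1}{a+\beta}\le1\quad(j\ge2),\qquad -x_1(Hx)_1=\frac{a(\alpha-a)}{a+\beta}.$$
Taking $a=\sqrt{\beta(\alpha+\beta)}-\beta$ yields
$$\mu_1^2\ge1+\big(\sqrt{\alpha+\beta}-\sqrt\beta\big)^2. \tag{8}$$
For the first graph, $\alpha+\beta\ge n!$ and $\beta=\sum_{k=1}^{n-1}k!\le2(n-1)!$. For the second, $\alpha=\beta=2^{n-1}-1$. Both claims follow.

*Step 4: part 3.* On the chain $\tau_j=j$, so Corollary 1 is again exact. Maximizing $x_n(x_{n-1}-x_n)$ over $x_n$ gives $x_{n-1}^2/4$. The constraints $x_j(x_j-x_{j-1})\le1$, with $x_0=0$, imply $x_{n-1}^2\le2(n-1)$.

If all these constraints are equalities, then $x_j\ge1$ and $x_j^2-x_{j-1}^2=2-x_j^{-2}$. It follows that $x_j^2\ge j$, and then that $x_{n-1}^2\ge2(n-1)-\sum_{j<n}1/j$. Thus $\mu_n^2=n/2+O(\log n)$. ∎

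### D. Proof of Theorem 3

*Step 1: an analytic representation.* All $\psi_j$ equal one vector $\psi$, so the stacked system is $\dot z=-(A\otimes\psi\psi^T)z$. Fix $t$, and let $\Phi(s)$ be the transition matrix over $[0,t]$ of $\dot y=-s\psi\psi^Ty$, for $s\in\mathbb C$. It is entire in $s$. Since the derivative of $\|y\|^2$ is $-2\operatorname{Re}(s)|\psi^Ty|^2$, we have $\|\Phi(s)\|\le1$ for $\operatorname{Re}s\ge0$.

Let $a=\max_jA_{jj}$ and $M=I-A/a$. The matrix $M$ is nonnegative, its row sums are at most one, and its spectral radius is less than one by Lemma 1. For a real unit vector $u$, define
$$f(\zeta)=\Phi(a(1-\zeta))^Tu=\sum_{k\ge0}f_k\zeta^k.$$
Then $\|f(\zeta)\|\le1$ for $\operatorname{Re}\zeta\le1$. By the Peano–Baker series, the transition matrix of the stacked system is obtained by substituting $A$ for $s$ in $\Phi$. Hence
$$u^Tz_i(t)=\sum_{k\ge0}\sum_j(M^k)_{ij}\,f_k^Tz_j(0). \tag{9}$$
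The right side has modulus at most $\sum_k\|f_k\|$. It involves $f$ only through the components of $f$ evaluated at the matrix $M$. It is therefore unchanged if $f$ is replaced by a function that is analytic in the unit disk and agrees with $f$ at the $n$ eigenvalues of $M$, counted with multiplicity.

*Step 2: rational interpolation.* Let $f$ be any analytic vector function of norm at most one in the disk, and let $\zeta_1,\dots,\zeta_n$ be points of the disk, possibly repeated. We claim that $f$ has an analytic interpolant $\hat f=p/q$ at these points with norm at most one. Here $p$ is a vector polynomial, $q$ is a scalar polynomial, and both have degree at most $n-1$.

This is Schur's algorithm. If $n=1$ or $f$ is constant, take a constant. Otherwise $f$ takes values in the open unit ball. Choose an automorphism $\Psi$ of the ball with $\Psi(f(\zeta_1))=0$, and let $b$ be the Blaschke factor vanishing at $\zeta_1$. By Schwarz's lemma, $\Psi\circ f=bh$ with $\|h\|\le1$.

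By induction, interpolate $h$ at $\zeta_2,\dots,\zeta_n$ by $\hat h$ with degrees at most $n-2$, and put $\hat f=\Psi^{-1}(b\hat h)$. Automorphisms of the ball are linear fractional maps with a scalar denominator [17, Sec. 2.2]. Thus $\hat f$ has the required form.

*Step 3: part 1.* Let $\hat f_k$ be the Taylor coefficients of the interpolant at the eigenvalues of $M$. Following [15], consider the block Hankel matrix $[\hat f_{j+k+1}]_{j,k\ge0}$. Its operator norm is at most $\sup\|\hat f\|\le1$. Its rank is at most $n-1$, because $q\hat f=p$ gives a linear recurrence of order at most $n-1$ among its columns. Its nuclear norm is therefore at most $n-1$.

The sum of the norms of the blocks on any one diagonal is at most the nuclear norm. The main diagonal contains $\hat f_1,\hat f_3,\dots$, and the next contains $\hat f_2,\hat f_4,\dots$. Consequently,
$$\sum_k\|\hat f_k\|\le1+2(n-1).$$
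Since $u$ was arbitrary, (9) gives $\|z_i(t)\|\le2n-1$.

*Step 4: part 2.* Here $e^{-tA}$ is the transition matrix of a Markov chain that jumps from $j$ to $j-1$ at rate $\lambda^j$ and is killed at $0$. Take $t=\lambda^{1/2-k}$ with $2\le k\le n$. With probability tending to one as $\lambda\to\infty$, a chain started at $j\ge k$ is then at $k-1$, and one started at $j<k$ has not moved.

In this limit, (3) fixes the rows $j<k$. For $j\ge k$, it projects $\tilde\theta_j-\tilde\theta_{k-1}$ onto $u^\perp$. Work in the plane of $e_1$ and $e_2$. Successive projections onto the lines at angles $\pi/J,2\pi/J,\dots,\pi$ multiply a vector parallel to $e_1$ by $-\cos^J(\pi/J)$, which tends to $-1$.

Start from $\tilde\theta_j=(-1)^{j-1}e_1$. With $\tilde\theta_0=0$, the increments $\tilde\theta_j-\tilde\theta_{j-1}$ are $1,-2,2,-2,\dots$ times $e_1$. The operation with index $k$ reverses all increments with $j\ge k$. Applying it for $k=2,\dots,n$ makes them $1,2,\dots,2$, so that $\tilde\theta_n=(2n-1)e_1$. For fixed $J$ only finitely many maps are used. Letting first $\lambda\to\infty$ and then $J\to\infty$ gives $\liminf\mu_n\ge2n-1$.

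*Step 5: upper bound in part 3.* Now $M$ is the nilpotent shift, so (9) is bounded by $\sum_{k<n}\|f_k\|$. Cauchy's estimate in the half-plane gives $\|f'(\zeta)\|\le1/(1-\operatorname{Re}\zeta)$. By Parseval's identity, for $0<r<1$,
$$\sum_{k\ge1}k^2\|f_k\|^2r^{2k-2}\le\frac1{2\pi}\int_0^{2\pi}\frac{d\omega}{(1-r\cos\omega)^2}=(1-r^2)^{-3/2}.$$
For even $J\ge2$, take $r^2=1-1/J$. This gives $\sum_{k\le J}k^2\|f_k\|^2\le eJ^{3/2}$. Since $\sum_{J/2<k\le J}k^{-2}\le1/J$, the Cauchy–Schwarz inequality yields
$$\sum_{J/2<k\le J}\|f_k\|\le\sqrt e\,J^{1/4}.$$
Sum over the powers of two $2\le J<2n$, and use $\|f_0\|,\|f_1\|\le1$. The result is
$$\|z_n(t)\|\le2+\frac{\sqrt e\,(2n)^{1/4}}{1-2^{-1/4}}\le15\,n^{1/4}.$$

*Step 6: lower bound in part 3.* As $\mu_n\ge1$, we may assume $n\ge16$. Put $d=4\sqrt n$ and $U=e^{-dH}$. Let $m\ge0$ be the largest integer with $2^md\le n$, so that $2^m>\sqrt n/8$. By Lemmas 2 and 4, the following map of the first two columns $(x,y)$ of $\Theta$ is realizable:
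$$(x,y)\mapsto\frac1{\sqrt2}\big(x+U^{2^k}y,\ -x+U^{2^k}y\big).$$
Apply it for $k=0,\dots,m-1$. Each integer $b<2^m$ has a unique binary expansion, so the final first column is
$$2^{-m/2}\sum_{b=0}^{2^m-1}U^b\,\Theta(0)\,\xi_b,\qquad \xi_b\in\{\pm e_1,\pm e_2\}, \tag{10}$$
where the $\xi_b$ do not depend on $\Theta(0)$.

The entry $(U^b)_{n,n-k}$ is the probability that a Poisson variable of mean $bd$ equals $k$. The windows $\{k\ge0:|k-bd|<d/2\}$ are disjoint subsets of $\{0,\dots,n-1\}$. By Chebyshev's inequality, the $b$-th variable falls outside its window with probability at most $4n/d^2=1/4$.

Set $\tilde\theta_{n-k}(0)=\xi_b$ for $k$ in the $b$-th window, and set the remaining rows to zero. The $n$-th entry of each vector $U^b\Theta(0)\xi_b$ is then at least $3/4-1/4$. By (10),
$$\mu_n\ge\tfrac12\,2^{m/2}\ge\tfrac16\,n^{1/4}.\qquad∎$$
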